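\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\checks}{\stackrel{?}{=}}
\newcommand{\toV}[1]{$\xrightarrow{\makebox[4em]{$#1$}}$}
\newcommand{\toP}[1]{$\xleftarrow{\makebox[4em]{$#1$}}$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs of Linear Time Certificates for the Determinant
and the Minimal Polynomial of a Sparse Matrix over a Large Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas, Kaltofen, Thom\'e and Villard showed that, over a large enough
field, the determinant and the minimal polynomial of an $n\times n$
matrix have interactive certificates of linear size, verifiable with one
matrix-vector product and $O(n)$ further field operations. We give a
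short proof of this theorem. The Prover chooses projections for which
the Wiedemann generating function has numerator~$1$, so that no
coprimality has to be certified. For the determinant, the preconditioner
is a single Jordan block, and its analysis consists in reading one
eigenvector equation in two ways. For $n\ge2$, the Verifier performs one
product and fewer than $7n$ other operations for the determinant, if the
field has more than $n(n-1)/2$ and at least $2n$ elements. For the
minimal polynomial he performs one product and fewer than $15n$ other
operations, if the field has at least $2n+3$ elements. Both certificates
are perfectly complete.
\end{abstract}

\section{Introduction}

Let $\F$ be a field and let $A\in\F^{n\times n}$, with $n\ge2$, be a
matrix that can be applied to a vector in $\mu(A)$ field operations.
We write $f^A$ for its minimal polynomial. For $u,v\in\F^n$, we write
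$f_u^{A,v}$ for the monic minimal generator of Wiedemann's sequence
$(u^TA^iv)_{i\ge0}$~\cite{Wie86}.

In an \emph{interactive certificate}~\cite{DK14}, a \emph{Prover},
Peggy, announces a result and then answers the random challenges of a
\emph{Verifier}, Victor. Random elements are drawn uniformly and
independently from a finite set $S\subseteq\F$. The \emph{error} of the
protocol is the largest probability with which any Prover can have a
wrong result accepted. The protocol is \emph{sound} if its error is less
than~$1$; repetition then lowers the error at will. It is
\emph{perfectly complete} if Peggy can defend the right result against
every challenge. Its \emph{size} is the number of field elements that
Peggy sends besides the result. Victor always rejects a message of the
wrong format, such as a polynomial of too high a degree. Equality tests
are not counted as operations.

Dumas, Kaltofen, Thom\'e and Villard~\cite{DKTV16} proved that
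$f_u^{A,v}$, $f^A$ and $\det(A)$ have certificates of size $O(n)$,
verifiable in $\mu(A)+O(n)$ operations, provided that $\F$ has
$\Omega(n)$ elements for the first two and $\Omega(n^2)$ for the third.
Their Prover sends $u^T(\lambda I-A)^{-1}v$ as a fraction, together with
a B\'ezout relation showing that it is reduced. The fraction is checked
through a linear system at a random point. The minimal polynomial then
follows from a theorem on random projections. The determinant needs a
preconditioner $\Gamma(\sigma,\tau)$ with two parameters. The
characteristic polynomial of $A\,\Gamma(\sigma,\tau)$ is shown to be
irreducible over $\F(\sigma,\tau)$, and the parameters are then
specialized.

This paper gives a simpler proof that such certificates exist, with
equal or better bounds on the field, the size and the verification time
(Table~\ref{tab:recap}). We keep from~\cite{DKTV16} the linear system at
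a random point. Around it, we change the protocols for $\det(A)$ and
$f^A$ as follows.
\begin{itemize}
\item Peggy chooses $u$ and $v$ so that the numerator is~$1$. The
numerator and the B\'ezout relation disappear, and the two remaining
equations directly prove that her polynomial divides the minimal
polynomial.
\item Soundness comes from one polynomial identity, which involves no
division. A challenge that is an eigenvalue is therefore not a special
case, and perfect completeness costs nothing.
\item The preconditioner has one parameter and determinant~$1$. Its
analysis uses no irreducibility and no Gauss lemma.
\item The theorem on random projections is replaced by Freivalds'
test~\cite{Fre79} of the equation $f(A)=0$.
\end{itemize}

Several ingredients are classical. The choice of numerator~$1$ is the
one behind the canonical forms of linear control theory~\cite{Kai80},
and criterion~\eqref{eq:pbh} below is the Popov--Belevitch--Hautus
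test~\cite{Hau69}. Our preconditioner is Turner's unit bidiagonal
matrix~\cite{Tur02} (see also~\cite[Theorem~21]{DP12}), with its $n-1$
independent random entries set equal. Up to a scalar it is also
$\Gamma(0,\tau)$. Neither earlier analysis covers this specialization;
for instance, irreducibility fails for it when $A=I$.

Among related works, the certificates of~\cite{DKT15} verify the
Wiedemann sequence itself, at the price of logarithmic factors and of
products by $A^T$. Eberly~\cite{Ebe16} builds on~\cite{DKTV16} to treat
small fields. The determinant certificate of~\cite{DKLP20} rests on
Gaussian elimination and takes a linear number of rounds. The
survey~\cite{Dum18} presents the protocols of~\cite{DKTV16} in their
original form, and we know of no later simplification of them.

Section~\ref{sec:test} contains the test on which everything rests, and
Section~\ref{sec:det} derives the determinant certificate from it.
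Section~\ref{sec:prover} bounds Peggy's work for that certificate.
Section~\ref{sec:minpoly} treats the minimal polynomial.
Section~\ref{sec:gen} shows that the same test also gives a short proof
for $f_u^{A,v}$ when $u$ and $v$ are prescribed.

\section{A test for the divisors of the minimal polynomial}
\label{sec:test}

For $p=\sum_kp_k\lambda^k\in\F[\lambda]$, let
$Q_p(\lambda)=\sum_kp_k\sum_{i+j=k-1}A^i\lambda^j$. By telescoping,
\begin{equation}\label{eq:Q}
(\lambda I-A)\,Q_p(\lambda)=Q_p(\lambda)\,(\lambda I-A)
=p(\lambda)I-p(A).
\end{equation}
A \emph{commitment} $(f,h,u,v)$ consists of a monic polynomial $f$ of
degree at most~$n$, a polynomial $h$ of degree less than $n$, and
vectors $u,v\in\F^n$. A \emph{response} to it at $r\in\F$ is a vector
$w\in\F^n$ such that
\begin{equation}\label{eq:test}
(rI-A)\,w=f(r)\,v\qquad\text{and}\qquad u^Tw=h(r).
\end{equation}

\begin{lemma}\label{lem:test}
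Let $(f,h,u,v)$ be a commitment and let
$g=u^TQ_{f^A}v\in\F[\lambda]$.
\begin{enumerate}
\item[\upshape(i)] If $f(A)=0$ and $h=u^TQ_fv$, then $Q_f(r)v$ is a
response at $r$, for every $r$.
\item[\upshape(ii)] If $f^Ah\ne fg$, then a response exists for at most
$2n-1$ values of $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is~\eqref{eq:Q} with $p=f$. For (ii), multiply the first
equation of~\eqref{eq:test} on the left by $u^TQ_{f^A}(r)$.
By~\eqref{eq:Q} and the second equation, the result is
$f^A(r)h(r)=f(r)g(r)$. So $r$ is a root of $f^Ah-fg$, a non-zero
polynomial of degree at most $2n-1$.
\end{proof}

We mostly take $h=1$. Peggy obtains this numerator from vectors that
satisfy, for $d=\deg f\ge1$,
\begin{equation}\label{eq:unit}
u^TA^iv=0\quad(0\le i<d-1),\qquad u^TA^{d-1}v=1.
\end{equation}

\begin{corollary}\label{cor:one}
Consider a commitment $(f,1,u,v)$.
\begin{enumerate}
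\item[\upshape(i)] If $f(A)=0$ and \eqref{eq:unit} holds, then
$Q_f(r)v$ is a response at $r$, for every $r$.
\item[\upshape(ii)] If $f$ does not divide $f^A$, then, whatever $u$ and
$v$ are, a response exists for at most $2n-1$ values of $r$.
\end{enumerate}
\end{corollary}
\begin{proof}
The matrix $Q_f$ is $A^{d-1}$ plus an $\F[\lambda]$-linear combination
of lower powers of $A$, so \eqref{eq:unit} gives $u^TQ_fv=1$. If $f$
does not divide $f^A$, then $f^A\ne fg$. In both cases
Lemma~\ref{lem:test} applies.
\end{proof}

\section{Certificate for the determinant with Jordan preconditioning}
\label{sec:det}

For an $n\times n$ matrix $M$, let $K(M)$ be the matrix with rows
$e_1^T,e_1^TM,\dots,e_1^TM^{n-1}$. With $u=e_1$ and $d=n$,
condition~\eqref{eq:unit} for $M$ reads $K(M)v=e_n$. We therefore want
to make this matrix invertible without changing the determinant of $M$.
Let $N$ be the shift matrix, with ones just above the diagonal and zeros
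elsewhere, and let
\[
J_t=I-tN,\qquad\text{so that}\quad\det(AJ_t)=\det(A).
\]

\begin{lemma}\label{lem:jordan}
If $A$ is non-singular, then $K(AJ_t)$ is singular for at most
$n(n-1)/2$ values of $t$.
\end{lemma}
\begin{proof}
We work over the algebraic closure of $\F$, where
\begin{equation}\label{eq:pbh}
\det K(M)=0\iff M\text{ has an eigenvector $z$ with }z_1=0.
\end{equation}
Indeed, such an eigenvector lies in $\ker K(M)$. Conversely, this kernel
lies in the hyperplane $z_1=0$ and is stable under $M$ by
Cayley--Hamilton, so it contains an eigenvector unless it is zero.

Consider the polynomials $D(t)=\det K(AJ_t)$ and
$E(s)=\det K(N+sA^{-1})$. Since $K(N)=I$, we have $E(0)=1$, and $E$ has
finitely many roots. Let $t\ne0$ be a root of $D$. By~\eqref{eq:pbh}
there are a scalar $\alpha$ and a vector $z\ne0$ with $z_1=0$ and
\[
A(I-tN)\,z=\alpha z,\qquad\text{that is,}\qquad
\Bigl(N+\frac{\alpha}{t}A^{-1}\Bigr)z=\frac1t\,z.
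\]
By~\eqref{eq:pbh} again, $\alpha/t$ is a root of $E$. Thus $1/t$ is an
eigenvalue of one of the finitely many matrices $N+sA^{-1}$ with
$E(s)=0$. So $D$ has finitely many roots in an infinite field, and
$D\ne0$. The row $e_1^T(AJ_t)^i$ has degree at most $i$ in $t$, whence
$\deg D\le n(n-1)/2$.
\end{proof}

If $A$ is singular, Peggy proves it as in~\cite{DKTV16}: she sends a
non-zero kernel vector, which Victor checks with one product. Otherwise
she follows Figure~\ref{fig:det}, where $Q_f$ is formed with $B=AJ_t$ in
place of $A$.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|rlcl|}
\hline
&\emph{Prover}&\emph{Communication}&\emph{Verifier}\\
\hline
1.&$B=AJ_t$ with $K(B)$ invertible,&&\\
&$f=\det(\lambda I-B)$,&\toV{t,f,v}&$f$ monic of degree $n$.\\
&$v=K(B)^{-1}e_n$.&&\\
2.&&\toP{r}&Draws $r\in S$.\\
3.&$w=Q_f(r)v$.&\toV{w}&$w_1\checks1$,\\
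&&&$rw-AJ_tw\checks f(r)v$.\\
4.&&&Returns $(-1)^nf(0)$.\\
\hline
\end{tabular}
\caption{Certificate for a non-zero determinant}\label{fig:det}
\end{figure}

\begin{theorem}\label{thm:det}
Suppose that $|\F|>n(n-1)/2$ and $|S|\ge2n$. For every $A$, the protocol
of Figure~\ref{fig:det} is sound, with error at most $(2n-1)/|S|$. For
non-singular $A$ it is perfectly complete. Its size is $3n$. Victor
draws one random element and performs fewer than $\mu(A)+7n$ operations.
\end{theorem}
\begin{proof}
If $A$ is non-singular, Lemma~\ref{lem:jordan} provides $t\in\F$. By
Cayley--Hamilton and Corollary~\ref{cor:one}(i), applied to $B$ and
$(f,1,e_1,v)$, both checks succeed for every~$r$. The value returned is
$\det(B)=\det(A)$.

For soundness, let $A,t,v$ be arbitrary and let $(-1)^nf(0)\ne\det(A)$.
Then $f$ and $\det(\lambda I-B)$ are distinct monic polynomials of
degree $n$. Hence $f$ divides neither $\det(\lambda I-B)$ nor its
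divisor $f^B$, and Corollary~\ref{cor:one}(ii) applies.

Besides the result, Peggy sends $t$, two vectors and $n-1$ coefficients.
Victor spends $2n-1$ operations on $f(r)$, $2n-2$ on $J_tw$,
$\mu(A)+3n$ on the rest of the vector equation, and one on the sign.
\end{proof}

\section{Complexity for the Prover}\label{sec:prover}

As in~\cite{DKTV16}, a \emph{minimal polynomial computation} finds the
generator of one Wiedemann sequence, for example from $2n$ terms by
Berlekamp--Massey. We use two standard facts about Hankel matrices.

First, if $(a_i)$ satisfies a linear recurrence of order $d$, then its
minimal generator has degree $d$ exactly when
$H=(a_{i+j})_{0\le i,j<d}$ is non-singular. Indeed, $Hc=0$ says that
$\sum_jc_ja_{i+j}$ vanishes for $i<d$, and the recurrence extends this
to all $i$. Second, a non-singular $d\times d$ Hankel system can be
solved in $O(d^2)$ operations~\cite{BGY80}.

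\begin{theorem}\label{thm:prover}
Let $A$ be non-singular and $|S|\ge2n^2-2n$. Peggy can produce the
messages of Figure~\ref{fig:det} with an expected number of at most $2$
minimal polynomial computations, each using one random element, plus
fewer than $2n$ products by $A$ and $O(n^2)$ operations. With $n+1$
random elements per computation, $|S|\ge n^2+n$ suffices.
\end{theorem}
\begin{proof}
Peggy sets $b=Ae_n$. She draws $t\in S$ and computes $f_{e_1}^{B,b}$ for
$B=AJ_t$, until this generator has degree $n$. It is then
$\det(\lambda I-B)$. The Hankel matrix of the sequence is
\[
H=K(B)\,Y,\qquad Y=[\,b,\;Bb,\;\dots,\;B^{n-1}b\,].
\]
Let $R$ be the permutation matrix that reverses the coordinates, and let
$A'=RA^TR$. From $B^ib=A(J_tA)^ie_n$ and $RJ_t^TR=J_t$ we get
$Y=AR\,K(A'J_t)^T$. By Lemma~\ref{lem:jordan} for $A$ and for $A'$, a
trial fails with probability at most $n(n-1)/|S|\le1/2$.

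After a success she solves $Hc=e_n$. Then $v=Yc$ satisfies $K(B)v=e_n$.
Each of $v$ and $w$ is the image of a known vector under a polynomial in
$B$ of degree less than $n$. By Horner's rule each takes $n-1$ products
by $A$ and $O(n^2)$ operations.

For the last claim she also draws $b\in S^n$ at each trial. When $K(B)$
is invertible, $\det H$ is a polynomial of degree at most $n$ in $b$. It
is non-zero, because $b=K(B)^{-1}e_n$ makes $H$ anti-triangular with
ones on the anti-diagonal. By the Schwartz--Zippel lemma~\cite{Sch80} it
vanishes with probability at most $n/|S|$. A trial thus fails with
probability at most $(n(n-1)/2+n)/|S|\le1/2$.
\end{proof}

The bound proved in~\cite[Theorems~13 and~14]{DKTV16} is $2$ expected
minimal polynomial computations and one linear system solution. Our two
Horner evaluations replace that solution, for which Wiedemann's solver
uses up to about $3n$ products. A solver that reuses $f$ would need only
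one Horner evaluation. Remark~\ref{rem:onepass} gives a variant that
retains this saving too.

\section{A certificate for the minimal polynomial}\label{sec:minpoly}

A monic polynomial $f$ equals $f^A$ if and only if $f$ divides $f^A$ and
$f(A)=0$. Corollary~\ref{cor:one} certifies the first condition. For the
second, take $p=f^A$ in~\eqref{eq:Q}. With $g$ as in
Lemma~\ref{lem:test}, this gives
\[
G:=\frac{g}{f^A}=u^T(\lambda I-A)^{-1}v
=\sum_{i\ge0}u^TA^iv\;\lambda^{-i-1}.
\]
The hypothesis of Lemma~\ref{lem:test}(ii) is thus $fG\ne h$. For
$j\ge0$ the coefficient of $\lambda^{-j-1}$ in $fG$ is $u^TA^jf(A)v$, so
\begin{equation}\label{eq:poly}
fG\text{ is a polynomial}\iff u^TA^jf(A)v=0\text{ for all }j\ge0.
\end{equation}
In particular, if $u^Tf(A)v\ne0$, then Lemma~\ref{lem:test}(ii) applies
for every $h$.

Figure~\ref{fig:minpoly} accordingly runs the test twice: on
$(f,1,u,v)$ with vectors chosen by Peggy, and on $(f,h,x,y)$ with
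vectors chosen by Victor after $f$ is announced. A random linear
combination merges the two products by $A$ into one.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|rlcl|}
\hline
&\emph{Prover}&\emph{Communication}&\emph{Verifier}\\
\hline
1.&$f=f^A$.&\toV{f}&$f$ monic, $\deg f\le n$.\\
2.&&\toP{x,y}&Draws $x,y\in S^n$.\\
3.&$u,v$ satisfying \eqref{eq:unit},&&\\
&$h=x^TQ_fy$.&\toV{u,v,h}&$\deg h<n$.\\
4.&&\toP{r}&Draws $r\in S$.\\
5.&$w=Q_f(r)v$,&\toV{w,z}&$u^Tw\checks1$, $x^Tz\checks h(r)$.\\
&$z=Q_f(r)y$.&&Draws $c\in S$,\\
&&&$(rI-A)(w+cz)\checks f(r)(v+cy)$.\\
6.&&&Returns $f$.\\
\hline
\end{tabular}
\caption{Certificate for $f^A$ with a single product}\label{fig:minpoly}
\end{figure}

\begin{theorem}\label{thm:minpoly}
Suppose that $|S|\ge2n+3$. The protocol of Figure~\ref{fig:minpoly} is
perfectly complete and sound, with error at most $(2n+2)/|S|$. Its size
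is at most $5n$. Victor performs fewer than $\mu(A)+15n$ operations.
\end{theorem}
\begin{proof}
Let $d=\deg f^A$. The rational canonical form of $A$ has the companion
matrix of $f^A$ as a block, so $v,Av,\dots,A^{d-1}v$ are independent for
some $v$. Then \eqref{eq:unit} can be solved for $u$. All checks succeed
by Corollary~\ref{cor:one}(i) and Lemma~\ref{lem:test}(i).

Now let $f\ne f^A$. If one of the equations $(rI-A)w=f(r)v$ and
$(rI-A)z=f(r)y$ is false, their combination holds for at most one $c$.
Up to a probability $1/|S|$, acceptance therefore requires responses to
both commitments. There are two cases.
\begin{itemize}
\item If $f(A)=0$, then $f$ is a proper multiple of $f^A$ and does not
divide it. By Corollary~\ref{cor:one}(ii), the commitment $(f,1,u,v)$
has a response for at most $2n-1$ values of $r$.
\item If $f(A)\ne0$, then $x^Tf(A)y=0$ with probability at most $2/|S|$.
To see this, use for $y$ and then for $x$ that a non-zero linear form
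vanishes on at most a fraction $1/|S|$ of $S^n$. When $x^Tf(A)y\ne0$,
the commitment $(f,h,x,y)$ has a response for at most $2n-1$ values of
$r$, by~\eqref{eq:poly} and Lemma~\ref{lem:test}(ii).
\end{itemize}
The error is thus at most $(1+2+(2n-1))/|S|$.

Peggy sends four vectors and $h$. Two evaluations and two dot products
cost Victor fewer than $8n$ operations, the two combinations cost $4n$,
and the last equation costs $\mu(A)+3n$.
\end{proof}

\begin{remark}[Work of the Prover]
A successful run of Wiedemann's algorithm gives Peggy vectors $u,b$ with
$f_u^{A,b}=f^A$. She solves the $d\times d$ Hankel system $Hc=e_d$ of
this sequence, and $v=\sum_{j<d}c_jA^jb$ satisfies~\eqref{eq:unit}. Each
of $v,h,w,z$ then takes $d-1$ products by $A$ and $O(nd)$ operations.
\end{remark}

\section{The linear generator for prescribed projections}
\label{sec:gen}

The certificates above did not need that of $f_u^{A,v}$, which is the
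starting point of~\cite{DKTV16}. We can nevertheless recover it. When
$u$ and $v$ are part of the input, the numerator cannot be chosen, so we
keep the B\'ezout relation. Figure~\ref{fig:gen} is the protocol
of~\cite[Corollary~6]{DKTV16}, except that $w$ is rescaled and that an
eigenvector for $r$ leads to acceptance.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|rlcl|}
\hline
&\emph{Prover}&\emph{Communication}&\emph{Verifier}\\
\hline
1.&$f=f_u^{A,v}$, $h=fG$,&\toV{f,h,\phi,\psi}&$f$ monic, $\deg f\le n$,\\
&$\phi f+\psi h=1$.&&$\deg h,\deg\psi<n$, $\deg\phi<n-1$.\\
2.&&\toP{r}&Draws $r\in S$.\\
3.&$w$ an eigenvector for $r$&\toV{w}
  &Returns $f$ if $w\ne0$ and $Aw=rw$,\\
&if there is one, otherwise&&or if \eqref{eq:test} holds and\\
&$w=f(r)(rI-A)^{-1}v$.&&$\phi(r)f(r)+\psi(r)h(r)=1$.\\
\hline
\end{tabular}
\caption{Certificate for the generator of a given sequence}
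\label{fig:gen}
\end{figure}

\begin{theorem}\label{thm:gen}
Suppose that $|S|\ge3n$. The protocol of Figure~\ref{fig:gen} is
perfectly complete and sound, with error at most $(3n-1)/|S|$. Its size
is less than $4n$. Victor performs fewer than $\mu(A)+13n$ operations.
\end{theorem}
\begin{proof}
By~\eqref{eq:poly}, $f_u^{A,v}$ is the monic denominator of $G$ in
lowest terms. Hence Peggy's polynomials exist. If $r$ is not an
eigenvalue, her $w$ satisfies $u^Tw=f(r)G(r)=h(r)$, so she always
succeeds.

If $f\ne f_u^{A,v}$, then $fG\ne h$ or $\phi f+\psi h\ne1$. The
corresponding check can succeed for at most $2n-1$ values of $r$, by
Lemma~\ref{lem:test}(ii) in the first case and by the degree bounds in
the second. The eigenvalues add at most $n$ values.

The messages $h,\phi,\psi,w$ have at most $4n-1$ entries. Victor spends
at most $8n-9$ operations on the four evaluations, $3$ on the B\'ezout
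relation and $\mu(A)+5n-1$ on~\eqref{eq:test}.
\end{proof}

\begin{remark}[Determinant with a single system solution]
\label{rem:onepass}
Let $A$ be non-singular and $|S|\ge\max\{3n,2n^2-2n\}$. After the trials
of Theorem~\ref{thm:prover}, Peggy may send $t$ and run
Figure~\ref{fig:gen} on $(AJ_t,e_1,Ae_n)$. Victor also requires
$\deg f=n$, and returns $(-1)^nf(0)$. The vector equation becomes
$rw=A(J_tw+f(r)e_n)$ and the dot product is free. The size is then less
than $5n$, and Victor performs fewer than $\mu(A)+11n$ operations.
Peggy's remaining work is exactly as in~\cite{DKTV16}: an extended
Euclidean algorithm and one linear system.
\end{remark}

Table~\ref{tab:recap} compares our bounds with the original ones. In
each group, the hypothesis of~\cite{DKTV16} on the field implies ours.
For its Theorem~13, note that no field has exactly $n(n-1)/2$ elements
when $n\ge4$, since this number is then a product of two coprime factors
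larger than~$1$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|c|c|c|}
\hline
Result&Reference&$|\F|$ at least&Size&Verifier\\
\hline\hline
$\det(A)$&\cite[Theorem~13]{DKTV16}&$\max\{\binom n2,5n-2\}$&$8n$
  &$\mu(A)+15n$\\
&\cite[Theorem~14]{DKTV16}&$\max\{n^2-n,5n-2\}$&$5n$
  &$\mu(A)+13n+o(n)$\\
&Theorem~\ref{thm:det}&$\max\{\binom n2+1,2n\}$&$3n$&$\mu(A)+7n$\\
\hline
$f^A$&\cite[Corollary~10]{DKTV16}&$5n-2$&$8n$&$2\mu(A)+26n$\\
&Theorem~\ref{thm:minpoly}&$2n+3$&$5n$&$\mu(A)+15n$\\
\hline
$f_u^{A,v}$&\cite[Theorem~5]{DKTV16}&$3n$&$4n$&$\mu(A)+17n$\\
&\cite[Corollary~6]{DKTV16}&$5n-2$&$4n$&$\mu(A)+13n$\\
&Theorem~\ref{thm:gen}&$3n$&$4n$&$\mu(A)+13n$\\
\hline
\end{tabular}
\caption{Field requirements and upper bounds on the costs, for $n\ge2$.
Both rows for $f^A$ are perfectly complete. The certificate for $f^A$
in~\cite[Proposition~9]{DKTV16} uses one product but is not perfectly
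complete.}
\label{tab:recap}
\end{table}

\end{document}
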